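\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\qb}{\overline{q}}

\begin{document}
\title[Sojourn time in a symmetric queue]{On the tail of the sojourn time in a symmetric $M/G/1$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we compare the sojourn time $V$ of a customer with the busy period $T$ in a stationary $M/G/1$ queue with unit capacity and load $\rho<1$, under an arbitrary symmetric discipline in the sense of Kelly. For a class of heavy-tailed service times, we prove that $\P(V>t)\sim(1-\rho)(1+\chi)\P(T>t)$. The class contains the regularly varying tails of index less than $-1$, the lognormal distributions and the Weibull distributions of any shape less than $1$. The constant $\chi$ is explicit and depends on the service distribution only through $\rho$. It is largest for preemptive LCFS. It vanishes, as for processor sharing, if at least two customers are served whenever at least two are present. For unbounded service times satisfying a Cram\'er condition, every symmetric discipline has the exponential decay rate of the busy period. For any service distribution, $V$ is less than $2T$ in the increasing convex order, and processor sharing is the unique symmetric discipline that minimizes the mean number of overtaken customers.
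\end{abstract}

\maketitle

\section{Introduction}

Symmetric queues were introduced by Kelly~\cite{Kelly} as building blocks of product form networks. In such a queue, the server divides its capacity among numbered positions, and a newcomer takes each position with probability equal to the share of that position. Processor sharing (PS) and preemptive last come first served (LCFS) are the best known examples. All symmetric disciplines give the same stationary queue length, whose distribution depends only on the load. Some transient characteristics are also common to the whole class~\cite{KZB,FZ}.

The distribution of the sojourn time $V$ does depend on the discipline. To our knowledge, its tail has been determined in the literature only for the two examples above. Let $S$ be the service time and $\rho$ the load. For PS, Zwart and Boxma~\cite{ZB} proved that $\P(V>t)\sim\P(S>(1-\rho)t)$ for regularly varying service times. This relation was extended in~\cite{NQ,JM,GRZ}; it fails for Weibull tails lighter than $e^{-\sqrt{x}}$~\cite{JM}. For LCFS, $V$ is distributed as a busy period $T$, and an additional factor $1/(1-\rho)$ appears~\cite{DMT}; see~\cite{DS} for the busy period under more general tails. With light tails, PS has the decay rate of the busy period, under a condition that excludes very thin tails~\cite{MZ}, and the exact asymptotics are known for exponential service times~\cite{Flatto}.

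In practice, a symmetric discipline is attractive because it can be dimensioned without knowing the service distribution. Deadlines, however, involve the tail of $V$, which is very sensitive to scheduling~\cite{BZ,WZ}. Moreover, a real processor can serve only a few jobs at a time~\cite{AH}. One would thus like to know which tails are possible within the class, and how much sharing is needed to obtain the tail of PS. The difficulty is that a general symmetric queue has neither the branching structure nor the monotonicity of PS and LCFS.

Our starting point is the work of Guillemin and Quintuna~\cite{GQ} on the $M/M/1$-PS queue. They proved that the numbers of arrivals and of departures seen by a tagged customer have the same distribution. They then compared this customer with one picked at random in the residual busy period, and found equal decay rates but different prefactors. In this paper, we use the symmetry between arrivals and departures to carry out a comparison with the busy period for every symmetric discipline with unit capacity.

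The main result, Theorem~\ref{main}, assumes that the mean excess $\E(S-x\mid S>x)$ is $O(x)$ and regularly varying with positive index. It states that
$$
\P(V>t)\sim(1-\rho)(1+\chi)\,\P(T>t),
$$
where $\chi\in[0,\rho/(1-\rho)]$ is the mean number of customers that a permanent customer shuts out of service forever. This number is a power series in $\rho$, determined by the set of positions that receive no service. In particular, sharing the server between two customers at a time already gives the tail of PS. The proof does not follow the queue through a long busy period. We show that one large customer is present at its beginning, obtain one at its end by reversing time, and check that they are the same customer.

We also prove that all symmetric disciplines have the decay rate of $T$ when $S$ is unbounded and satisfies a Cram\'er condition. Two further results hold for every service distribution: a bound on $V$ in terms of $T$, and a characterization of PS as the symmetric discipline with the least overtaking.

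The paper is organized as follows. Section~\ref{model} describes the model, and Section~\ref{structure} establishes its structural properties. The main result is proved in Section~\ref{heavy}. Section~\ref{further} contains the general bound and the light-tailed case. Departures and overtaking are studied in Section~\ref{departures}, and Section~\ref{conclusion} lists some open questions.

\section{Model description}
\label{model}

Customers arrive according to a Poisson process with rate $\lambda$. Their sizes are independent copies of $S>0$, with distribution $G$, tail $\Gb$ and mean $m$. We assume that $\rho=\lambda m<1$ and we set $c=1-\rho$.

A symmetric discipline is an array $\gamma(n,i)\geq0$, $1\leq i\leq n$, with $\sum_i\gamma(n,i)=1$. When $n$ customers are present, the one in position $i$ is served at rate $\gamma(n,i)$. A customer who finds $n-1$ others takes position $i$ with probability $\gamma(n,i)$, and those in positions $i,\ldots,n-1$ move up by one. When a customer leaves, those above move down by one. PS corresponds to $\gamma(n,i)=1/n$ and LCFS to $\gamma(n,n)=1$.

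The \emph{age} of a customer is the service already received, and its \emph{residual} is the service still required. The state of the queue is the ordered list of these pairs. Let
$$
\Fb(x)=\frac1m\int_x^\infty\Gb(u)\,du ,
$$
and let $R$ be a random variable with tail $\Fb$. An \emph{equilibrium pair} is obtained by drawing a size from $xG(dx)/m$ and splitting it uniformly into an age and a residual. The probability that the age exceeds $u$ and the residual exceeds $r$ is then $\Fb(u+r)$.

We use two initial distributions.
\begin{itemize}
\item Under $\P$, there are $N=n$ customers with probability $c\rho^n$.
\item Under $\P^+$, one customer is permanent: it is served but never leaves. For $1\leq i\leq n$, there are $n$ customers in all and the permanent one is in position $i$ with probability $c^2\rho^{n-1}$.
\end{itemize}
In both cases, the ordinary customers carry independent equilibrium pairs. Both systems are stationary (Lemma~\ref{reversal} below). We denote by $A$ and $W$ the total age and the total residual of the ordinary customers at time $0$. The variable $V$ is the sojourn time of a tagged customer arriving at the first system.

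Let $I(t)$ be the work arriving in $(0,t]$, and set
$$
X_t=t-I(t),\qquad X_t^*=\sup_{u\leq t}X_u,\qquad \tau(x)=\inf\{t:X_t\geq x\}.
$$
Almost surely, $X^*_t/t\to c$, and $\tau(x)>t$ if and only if $X_t^*<x$. A busy period $T$ is distributed as $\tau(S)$. Under $\P$, the residual busy period at time $0$ is $Y=\tau(W)$.

Let $M_t$ be the number of customers present both at time $0$ and at time $t$. Customers arrive at rate $\lambda$ and busy periods start at rate $\lambda c$, so Campbell's formula gives
\begin{equation}
\label{campbell}
\E M_t=\lambda\,\E(V-t)^+,\qquad \P(Y>t)=\lambda c\,\E(T-t)^+ .
\end{equation}
Since $M_t=0$ unless $Y>t$, we obtain
\begin{equation}
\label{ratio}
\frac{\E(V-t)^+}{\E(T-t)^+}=c\,\E(M_t\mid Y>t).
\end{equation}
We thus have to count the customers who stay throughout a long period of activity.

\section{Structural properties of symmetric queues}
\label{structure}

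\subsection{Time reversal}

The following property is due to Kelly~\cite[Section~3.3]{Kelly}, who used the method of stages (see also~\cite{Barbour}). We need it with the sizes recorded and for arbitrary $G$, so we give a direct proof.

\begin{lemma}
\label{reversal}
Under $\P$ and under $\P^+$, almost surely no two arrivals or departures coincide. The state process is stationary, and its distribution is unchanged if time is reversed and ages are exchanged with residuals.
\end{lemma}

\begin{proof}
Fix $t$ and a \emph{history}, that is, the initial arrangement of the customers and the ordered list of arrivals and departures in $(0,t)$ with their positions. Attach to each event the rate of the customer concerned, just after its arrival or just before its departure. Only histories in which these rates are positive can occur. Let $\Gamma_a$ and $\Gamma_d$ be their products over the arrivals and over the departures. Let $K$ be the number of ordinary customers involved.

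A path with this history and without coincidences is described by the initial ages, the event times and the final residuals. These form a vector $w\in\mathbb{R}^{2K}$. The only constraints are that ages and residuals are positive and that the times increase in $(0,t)$. The vector $x$ of sizes is an affine function of $w$. Let $u$ consist of the initial ages and the arrival times, and $v$ of the final residuals and the departure times.

Fix $u$ and list the customers in order of departure, ending with those present at $t$. The matrix $\partial x/\partial v$ is then triangular, and its diagonal consists of the departure rates followed by ones. Hence the affine map $w\mapsto(x,u)$ has Jacobian $\Gamma_d$ in absolute value. In the same way, $w\mapsto(x,v)$ has Jacobian $\Gamma_a$. For each fixed $x$, the map $u\mapsto v$ is therefore an affine bijection with $\Gamma_a\,du=\Gamma_d\,dv$.

On this history, the distribution of the path under $\P$ is
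$$
c\,\lambda^Ke^{-\lambda t}\,\Gamma_a\,du\prod_jG(dx_j)
=c\,\lambda^Ke^{-\lambda t}\,\Gamma_d\,dv\prod_jG(dx_j).
$$
Under $\P^+$, the factor $c$ is replaced by $c^2$. The right hand side is the weight that the left hand side gives to the reversed path.

The formula also shows that, on paths without coincidences up to a given rational time, the residuals at that time have a joint density. So the next event is almost surely neither a double departure nor a departure at a prescribed time. An arrival almost surely coincides with no other event. Coincidences thus have probability zero, and the path on $[0,t]$ is invariant under reversal. Finally, the initial distribution is symmetric in ages and residuals, so it is also the distribution at time $t$.
\end{proof}

\subsection{Frozen customers}

Consider the triples $(n,i,j)$ with $1\leq i,j\leq n$ and $i\neq j$. Here $i$ is the position of the permanent customer and $j$ that of an observed customer. For each $p$ with $\gamma(n+1,p)>0$, join $(n,i,j)$ by an undirected edge to
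$$
\left(n+1,\;i+\ind{p\leq i},\;j+\ind{p\leq j}\right).
$$
Each arrival or departure of a third customer moves the triple along an edge. We call a triple, and its observed customer, \emph{frozen} if $\gamma(n',j')=0$ for every $(n',i',j')$ in its connected component. Let $f_n$ be the number of frozen triples with first coordinate $n$, and define
\begin{equation}
\label{defchi}
\chi=(1-\rho)^2\sum_{n\geq2}f_n\,\rho^{n-1}.
\end{equation}
This is the mean number of frozen customers under $\P^+$.

\begin{lemma}
\label{bounds}
We have $0\leq\chi\leq\rho/(1-\rho)$, and the upper bound is attained by LCFS. If $\gamma(n,\cdot)$ has at least two positive entries for every $n\geq2$, then $\chi=0$.
\end{lemma}

\begin{proof}
Starting from $(n,i,j)$, delete served positions other than the two marked ones for as long as possible. In the triple finally reached, the two marked customers have the whole capacity. Hence $(n,i,j)$ and $(n,j,i)$ cannot both be frozen, and neither is frozen if two positions are always served. It follows that $f_n\leq\binom n2$, which gives the upper bound. Under LCFS, all triples with $j<i$ are frozen.
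\end{proof}

Intermediate values occur. Fix $k$, use LCFS when $n\leq k$, and share the capacity equally among the positions $k+1,\ldots,n$ when $n>k$. The frozen triples are those with $j\leq k$ and $j<i$, so that $\chi=\rho+\rho^2+\cdots+\rho^k$.

\begin{lemma}
\label{frozen}
Under $\P^+$, almost surely, an ordinary customer present at time $0$ stays forever if and only if it is frozen.
\end{lemma}

\begin{proof}
A frozen customer is never served. For the converse, we first show that, from almost every state, an observed customer who is not frozen leaves with positive probability. We use Pechinkin's device of replacing departing customers (see~\cite{Zachary}).

An edge corresponding to an arrival is followed with positive probability. Consider now an edge that deletes a position $p$ with $\gamma(n,p)>0$, occupied by a customer with residual $r$. Choose $\eta>0$ with $\Gb(\eta)>0$. Whenever a customer other than this one and the observed one leaves, we require the next event to be an arrival of size greater than $\eta$ into the vacated position. We require the $k$-th replacement to take less than $2^{-k}$ time units, and we allow no other arrival. Each requirement has positive conditional probability. Within time $1+r/\gamma(n,p)$, and hence after a bounded number of replacements, either the edge has been followed or the observed customer has left. In this way we reach a triple in which the observed customer is served. The same procedure, applied to its own position, makes it leave.

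Let $Z_t$ be the state at time $t$. In a state $z$, let $K_\varepsilon(z)$ count the ordinary customers who are not frozen and whose probability of staying forever exceeds $1-\varepsilon$. By the first step and dominated convergence, $\E^+K_\varepsilon(Z_0)\to0$ as $\varepsilon\to0$. If a customer is not frozen and stays forever, then L\'evy's zero-one law shows that it is counted in $K_\varepsilon(Z_t)$ for all large integers $t$. By Fatou's lemma and stationarity, the mean number of such customers is at most $\E^+K_\varepsilon(Z_0)$. It is therefore zero.
\end{proof}

\section{Computation of the tail for heavy-tailed service times}
\label{heavy}

Let $e(x)=\E(S-x\mid S>x)$. Throughout this section, we make the following assumption.
\begin{itemize}
\item[(H)] The variable $S$ is unbounded, $e(x)=O(x)$, and $e$ is regularly varying at infinity with index $1-\beta$ for some $\beta\in[0,1)$.
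\end{itemize}
It holds if $\Gb$ is regularly varying with index $-p<-1$, since then $e(x)\sim x/(p-1)$. It holds for lognormal distributions, for which $e(x)$ is asymptotic to a multiple of $x/\log x$. It also holds if $\Gb(x)=\exp(-x^\beta)$ with $0<\beta<1$, for which $e(x)\sim x^{1-\beta}/\beta$.

\begin{theorem}
\label{main}
Assume \textup{(H)}. For every symmetric discipline, with $\chi$ defined by Equation~\eqref{defchi},
\begin{equation}
\label{eqmain}
\lim_{t\to\infty}\frac{\P(V>t)}{\P(T>t)}=(1-\rho)(1+\chi).
\end{equation}
\end{theorem}

We first describe the queue given $Y>t$. We then compute the limit of~\eqref{ratio}, and finally pass from integrated tails to tails.

\subsection{Properties of the residual size}

The hazard rate of $R$ is $q=1/e$. Setting $Q(x)=\int_0^xq(u)\,du$, we have
$$
\Fb=\exp(-Q),\qquad \Gb=m\,q\,\Fb ,
$$
and $Q(R)$ is exponential with unit mean. The function $q$ is bounded and tends to $0$. Let $\qb(x)=\sup_{y\geq x}q(y)$.

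By Karamata's theorem and the uniform convergence theorem~\cite[Section~1.5]{BGT}, $Q$ is regularly varying with index $\beta$, $xq(x)/Q(x)\to\beta$, and $\qb(x)\sim q(x)$. In particular, $Q(x)/x$ eventually decreases to $0$. Fix $a\in(\beta,1)$. There is then a constant $C$ such that
\begin{equation}
\label{dom}
x\,\qb(x)\leq aQ(x)+C,\qquad x\geq0 .
\end{equation}

The distribution of $R$ is subexponential. Indeed, if $R'$ is an independent copy of $R$,
$$
\frac{\P(R+R'>x)}{\Fb(x)}=2\,\E\left(\frac{\Fb(x-R)}{\Fb(x)};R\leq \frac x2\right)+\exp\big(Q(x)-2Q(x/2)\big).
$$
The ratio inside the expectation tends to $1$, and by~\eqref{dom} it is at most $\exp(aQ(R)+C)$, which is integrable. The last term tends to $0$ because $\beta<1$.

For a subexponential distribution, the tail of a sum of $n$ copies is asymptotic to $n\Fb(y)$. By Kesten's bound, it is at most $C_\varepsilon(1+\varepsilon)^n\Fb(y)$ for all $n$ and $y$~\cite[Chapter~3]{FKZ}. Hence
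\begin{equation}
\label{pakes}
\P(W>y)\sim\frac{\rho}{c}\,\Fb(y),
\end{equation}
and $\E(N^2;W>y)\leq C'\,\P(W>y)$ for all $y\geq0$. Taking $y=X_t^*$, which is independent of the initial state, we get
\begin{equation}
\label{ui}
\sup_t\E(N^2\mid Y>t)<\infty .
\end{equation}

\subsection{Long busy periods}

Fix $b$ and $b'$ with $0<b<c<b'$ and $ab'<b$. They can be taken arbitrarily close to $c$. Set
$$
\xi=\max(bt,X_t^*),\qquad H(t)=\E\,\Fb(\xi).
$$
Let $D$ be the number of customers at time $0$ whose residual exceeds $\xi$. Note that $D\geq1$ implies $Y>t$, and that $\E D=\rho H(t)/c$.

\begin{lemma}
\label{long}
Let $B$ be the number of arrivals in $(0,t]$ with size greater than $bt$. As $t\to\infty$,
$$
\E(B;Y>t)=o(H(t)),\qquad \E\left|D-\ind{Y>t}\right|=o(H(t)).
$$
In particular, $\P(Y>t)\sim\rho H(t)/c$.
\end{lemma}

\begin{proof}
\emph{Step 1: no large customer.} Let $E$ be the event that $Y>t$, $B=0$ and all the initial residuals are at most $bt$. We use a truncated Chernoff bound, as in~\cite{Nagaev}. For $\varepsilon\in(0,1)$, set
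$$
y=bt,\qquad\theta=(1-\varepsilon)Q(y)/y,\qquad\varphi=\E(e^{\theta R};R\leq y).
$$
We have $\theta\to0$, and $\theta x\leq(1-\varepsilon)Q(x)$ for $x_0\leq x\leq y$, where $x_0$ is a constant. So $\varphi\to1$ by dominated convergence. Moreover, $\lambda\E(e^{\theta\min(S,y)}-1)=\rho\theta\varphi$. Since $Y>t$ implies $W+I(t)>t$,
$$
\P(E)\leq\frac{c}{1-\rho\varphi}\exp\big(-\theta t(1-\rho\varphi)\big)
$$
for large $t$. As $\varepsilon$ is arbitrary,
\begin{equation}
\label{nobig}
\log\P(E)\leq-(1-o(1))\frac cb\,Q(bt)=-(1-o(1))\left(\frac cb\right)^{1-\beta}Q(ct).
\end{equation}
On the other hand, $\xi/t\to c$ gives $\log H(t)\geq-(1+o(1))Q(ct)$. Hence $\P(E)=o(H(t))$.

We also have
$$
\P(Y>t)\leq\P(E)+\frac\rho c\,\Fb(bt)+\rho\,t\,q(bt)\Fb(bt).
$$
By~\eqref{dom} and~\eqref{nobig}, this is at most $\exp(-(1-o(1))Q(bt))$. Therefore
\begin{equation}
\label{momY}
\E\exp\big(a'Q(bY)\big)<\infty\quad\text{for every }a'<1 .
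\end{equation}

\emph{Step 2: a large arrival.} Add a customer of size $x$ at time $s\leq t$. If $s>Y$, the residual busy period is unchanged and is shorter than $t$. If $s<Y$, it becomes $\tau(W+x)$, which is $Y$ plus an independent copy of $\tau(x)$. With $Z=\min(Y,t)$, Mecke's formula for the Poisson input gives
\begin{equation}
\label{mecke}
\E(B;Y>t)=\lambda\,\E\big(Z\,g(t-Z)\big),\qquad g(u)=\E\,\Gb\big(\max(bt,X_u^*)\big).
\end{equation}

Write $h=\qb(bt)$. For $y\geq bt$ and $w\geq0$, we have $\Gb(y)\leq mh\Fb(y)$ and $\Fb(y+w)\geq e^{-hw}\Fb(y)$. Choose $C_1$ such that $\P(X_z^*\leq b'z+C_1)\geq1/2$ for all $z\geq 0$. For $z\leq t$, the variable $X_t^*$ is at most $X_{t-z}^*$ plus an independent copy of $X_z^*$. It follows that
$$
H(t)\geq\tfrac12\,e^{-h(b'z+C_1)}\,\E\,\Fb\big(\max(bt,X_{t-z}^*)\big)\geq\frac{e^{-h(b'z+C_1)}}{2mh}\,g(t-z).
$$
Substituting into~\eqref{mecke}, we obtain
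$$
\E(B;Y>t)\leq2\rho\,e^{hC_1}H(t)\,\E\big(hZe^{b'hZ}\big).
$$
Now $hZ\to0$ almost surely. Since $h\leq\qb(bZ)$, inequality~\eqref{dom} gives $bhZ\leq aQ(bY)+C$. As $ab'/b<1$, the last expectation tends to $0$ by~\eqref{momY} and dominated convergence. This proves the first estimate.

\emph{Step 3: a large initial customer.} If $Y>t$ and some initial residual exceeds $bt$, then $W>\xi$. By Steps 1 and 2 and by~\eqref{pakes},
$$
\P(Y>t)\leq\P(W>\xi)+o(H(t))=\E D+o(H(t)).
$$
Furthermore, $\E D(D-1)\leq\E N^2\,\Fb(bt)H(t)=o(H(t))$, so that $\P(D\geq1)=\E D-o(H(t))$. Since $D\geq1$ implies $Y>t$, the second estimate follows.
\end{proof}

Let $\P_t^*$ be the probability with density $D/\E D$ with respect to $\P$. Under $\P_t^*$, choose one of the $D$ customers uniformly and call it the \emph{giant}. By Lemma~\ref{long}, the total variation distance between $\P(\,\cdot\mid Y>t)$ and $\P_t^*$ tends to $0$. The product form of the initial state gives the following description of $\P_t^*$.
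\begin{itemize}
\item[(a)] The position of the giant and the states of the other customers are distributed as under $\P^+$. They are independent of the input and of the age and residual of the giant.
\item[(b)] The input has density $\Fb(\xi)/H(t)$ with respect to its Poisson distribution.
\item[(c)] Given the input, the giant carries an equilibrium pair conditioned on having a residual greater than $\xi$. Its age thus exceeds $u$ with probability $\Fb(\xi+u)/\Fb(\xi)$.
\end{itemize}

\begin{proposition}
\label{survivors}
Under \textup{(H)}, $\E(M_t\mid Y>t)\to1+\chi$ as $t\to\infty$.
\end{proposition}

\begin{proof}
For the upper bound, fix $k>0$ and take $t$ so large that $bt>k$. We have $M_t\leq M_k\leq N$, and the giant acts as a permanent customer on $[0,k]$. The variable $X_t^*$ is at most $k$ plus a copy of $X_t^*$ built from the input after time $k$. By (b), the density under $\P_t^*$ of the input on $[0,k]$ is therefore at least $\exp(-k\,\qb(bt))$, which tends to $1$. This input thus converges in total variation to the Poisson input. By (a) and~\eqref{ui},
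$$
\limsup_{t\to\infty}\E(M_t\mid Y>t)\leq\E^+M_k ,
$$
where the permanent customer is counted in $M_k$. By Lemma~\ref{frozen}, the right hand side decreases to $1+\chi$ as $k\to\infty$.

For the lower bound, call a customer \emph{large} if its size exceeds $bt$. Given $Y>t$, each of the following events has probability tending to $1$.
\begin{enumerate}
\item Exactly one large customer is present at time $0$. Indeed, under $\P_t^*$ the giant is large, and by (a) the distribution of the other sizes does not depend on $t$.
\item No large customer arrives in $(0,t]$. This is Lemma~\ref{long}.
\item A large customer is present at time $t$. Indeed, $Y>t$ means that the server is busy throughout $[0,t]$. Reversing this interval preserves that event and the sizes of the customers. So the claim follows from item (1) and Lemma~\ref{reversal}.
\end{enumerate}
When all three events occur, the large customer at time $0$ is still present at time $t$. The customers who are frozen with respect to it have then received no service, and they are also still present. By (a), their number converges in distribution to a variable with mean $\chi$. Fatou's lemma gives $\liminf\E(M_t\mid Y>t)\geq1+\chi$.
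\end{proof}

\subsection{From integrated tails to tails}

\begin{lemma}
\label{local}
For every $\varepsilon\in(0,1)$, the following holds for all sufficiently small $\eta>0$. If $t$ and $s$ tend to infinity in such a way that $\sigma=cs\,q(ct)\leq\eta$, then
$$
\left|1-\frac{\P(Y>t+s)}{\P(Y>t)}-\sigma\right|\leq\varepsilon\sigma+o(1).
$$
\end{lemma}

\begin{proof}
By stationarity, the ratio is the conditional probability, given $Y>t$, that the server was busy throughout $[-s,0]$. Given the state at time $0$, the past is independent of the future. By Lemma~\ref{reversal}, the elapsed busy period is then distributed as $\tau(A)$. The ratio is therefore
$$
\P_t^*\big(A>\widetilde X_s^*\big)+o(1),
$$
where $\widetilde X$ is an independent copy of $X$ with its original distribution. Let $A'$ be the total age of the customers other than the giant, and set $u=(\widetilde X_s^*-A')^+$. By (a), $u/(cs)\to1$ in probability. By (c), the ratio equals
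$$
\E_t^*\exp\left(-\int_\xi^{\xi+u}q(y)\,dy\right)+o(1).
$$

For large $t$ we have $H(t)\geq\Fb(b't)/2$, so (b) gives $\P_t^*(\xi>b't)\leq2\P(X_t^*>b't)\to0$. By (H), $cs=\sigma e(ct)\leq C_2\eta t$ for some constant $C_2$. With probability tending to $1$, the interval of integration thus lies in $[bt,(b'+2C_2\eta)t]$.

Choose $b$ and $b'$ close to $c$, and $\eta$ small. By the uniform convergence theorem, $|q(y)/q(ct)-1|\leq\varepsilon/4$ on this interval for large $t$. Up to $o(1)$, the ratio then lies between $e^{-(1+\varepsilon/2)\sigma}$ and $e^{-(1-\varepsilon/2)\sigma}$. For small $\eta$, this gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $L$ denote either $V$ or $T$, and set $J(t)=\E(L-t)^+$. By~\eqref{campbell} and Proposition~\ref{survivors}, $J(t)$ is asymptotic to a positive multiple of $\P(Y>t)$. So Lemma~\ref{local} also holds for $J(t+s)/J(t)$. By monotonicity,
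$$
J(t)-J(t+s)\leq s\,\P(L>t)\leq J(t-s)-J(t).
$$
Take $s=\eta\,e(ct)/(2c)$, which tends to infinity and gives $\sigma=\eta/2$. The first inequality yields
$$
\liminf_{t\to\infty}\frac{\P(L>t)}{c\,q(ct)J(t)}\geq1-\varepsilon .
$$

Since $s=O(\eta t)$, we have $q(c(t-s))\leq(1+\varepsilon)q(ct)$ for small $\eta$ and large $t$. Lemma~\ref{local}, applied at $t-s$, then gives
$$
J(t-s)-J(t)\leq\big((1+\varepsilon)^2\eta/2+o(1)\big)J(t-s).
$$
In particular, $J(t)\geq(1-2\eta-o(1))J(t-s)$. The upper limit of the same quotient is hence at most $(1+\varepsilon)^2/(1-2\eta)$. Letting $\eta$ and then $\varepsilon$ tend to $0$, we obtain
\begin{equation}
\label{deriv}
\P(L>t)\sim c\,q(ct)\,\E(L-t)^+ .
\end{equation}
Equation~\eqref{eqmain} now follows from~\eqref{ratio} and Proposition~\ref{survivors}.
\end{proof}

By Lemma~\ref{bounds}, the limit in~\eqref{eqmain} lies between its value $1-\rho$ for PS and its value $1$ for LCFS. For instance, let the last $\min(n,r)$ positions share the server equally, a limited form of sharing in the spirit of~\cite{AH}. The limit is $1$ for $r=1$, and it is $1-\rho$ for every $r\geq2$.

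\begin{corollary}
\label{regvar}
If $\Gb$ is regularly varying with index less than $-1$, then for every symmetric discipline
$$
\P(V>t)\sim(1+\chi)\,\P\big(S>(1-\rho)t\big).
$$
In particular, $\P(V>t)\sim\P(S>(1-\rho)t)$ if and only if no triple is frozen.
\end{corollary}

\begin{proof}
The function $\Fb$ is regularly varying, so $\Fb(\xi)/\Fb(ct)$ is bounded and tends to $1$. Hence $H(t)\sim\Fb(ct)$. By~\eqref{campbell}, Lemma~\ref{long} and Proposition~\ref{survivors}, $\E(V-t)^+\sim(1+\chi)m\Fb(ct)/c$. We conclude by using~\eqref{deriv} and $\Gb=mq\Fb$.
\end{proof}

For PS and LCFS, we recover the results of~\cite{ZB} and~\cite{DMT}.

\section{Further comparisons with the busy period}
\label{further}

From now on, Assumption (H) is dropped.

\subsection{A general upper bound}

\begin{proposition}
\label{icx}
For every $G$, every symmetric discipline and every $t\geq0$,
$$
\E(V-t)^+\leq(1+\rho)\,\E(T-t/2)^+ .
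$$
Consequently, $\E\phi(V)\leq\E\phi(2T)$ for every increasing convex function $\phi$ on $[0,\infty)$.
\end{proposition}

\begin{proof}
By~\eqref{campbell}, $\lambda\E(V-t)^+\leq\E(N;Y>t)$. The distribution of $(N,Y)$ does not depend on the discipline, so we may compute the right hand side under LCFS. A customer then stays for a time distributed as $T$, and leaves behind an independent residual busy period $Y'$ distributed as $Y$. During its stay, the residual busy period exceeds $t$ for a time $\min(T,(T+Y'-t)^+)$. Campbell's formula gives
$$
\frac1\lambda\E(N;Y>t)=\E\min\big(T,(T+Y'-t)^+\big)\leq\E T\;\P(Y>t/2)+\E(T-t/2)^+ .
$$
Since $\E T=m/c$, the first term equals $\rho\,\E(T-t/2)^+$ by~\eqref{campbell}. The last assertion follows from $(1+\rho)\E(T-t/2)^+\leq\E(2T-t)^+$.
\end{proof}

\subsection{Light-tailed service times}

Set $\psi(\theta)=\lambda(\E e^{\theta S}-1)$ and $\rho_\theta=\lambda\E(Se^{\theta S})$.

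\begin{proposition}
\label{light}
Assume that $S$ is unbounded, and that some $\theta_*>0$ satisfies $\rho_{\theta_*}=1$ and $v=\lambda\E(S^2e^{\theta_*S})<\infty$. Let $\zeta=\theta_*-\psi(\theta_*)$. For every symmetric discipline,
$$
\lim_{t\to\infty}\frac1t\log\P(V>t)=\lim_{t\to\infty}\frac1t\log\P(T>t)=-\zeta .
$$
\end{proposition}

\begin{proof}
The function $\theta-\psi(\theta)$ increases from $0$ to $\zeta$ on $[0,\theta_*]$. Thus $\rho\,\E e^{\theta_*R}=\psi(\theta_*)/\theta_*<1$ and $\E e^{\theta_*W}<\infty$. Since $V>t$ implies $S+W+I(t)>t$, Chernoff's bound gives
\begin{equation}
\label{chernoff}
\P(V>t)\leq\E e^{\theta_*(S+W)}\,e^{-\zeta t}.
\end{equation}

Let $\Sigma_t$ be the service received in $[0,t]$ by the permanent customer under $\P^+$. A customer present at time $0$ is still there at time $t$ if and only if its residual exceeds the service it would have received had it been permanent. For every $x>0$, we thus have
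\begin{equation}
\label{perm}
\lambda\E(V-t)^+=\frac\rho c\,\E^+\Fb(\Sigma_t)\geq\frac\rho c\,\Fb(x)\,\P^+(\Sigma_t\leq x).
\end{equation}

For large $t$, choose $\theta\in(0,\theta_*)$ such that $c_\theta=1-\rho_\theta$ equals $x/(4t)$. Let $\P_\theta^+$ refer to the stationary system with a permanent customer in which $\lambda G(dy)$ is replaced by $\lambda e^{\theta y}G(dy)$. Let $W_t$ be the total residual of the ordinary customers at time $t$. The ordinary customers seen in $[0,t]$ have total size $A+t-\Sigma_t+W_t$. On this interval, therefore,
$$
\frac{d\P^+}{d\P_\theta^+}=\left(\frac c{c_\theta}\right)^2e^{t\psi(\theta)-\theta(A+t-\Sigma_t+W_t)}\geq e^{-\zeta t-\theta_*(A+W_t)} .
$$
By stationarity,
$$
\E_\theta^+\Sigma_t=c_\theta t=\frac x4,\qquad \E_\theta^+(A+W_t)=\frac{2\lambda\E(S^2e^{\theta S})}{c_\theta}\leq\frac{8vt}x .
$$
Markov's inequality shows that $\Sigma_t\leq x$ and $A+W_t\leq32vt/x$ hold together with $\P_\theta^+$-probability at least $1/2$. Hence
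$$
\P^+(\Sigma_t\leq x)\geq\tfrac12\exp\big(-\zeta t-32\theta_*vt/x\big).
$$

Since $\Fb(x)>0$ for every $x$, Equation~\eqref{perm} gives $\liminf t^{-1}\log\E(V-t)^+\geq-\zeta$. By~\eqref{chernoff}, $\E(V-t)^+\leq t\,\P(V>t)+O(e^{-2\zeta t})$, so the same lower bound holds for $\P(V>t)$. The statement for $T$ is the case of LCFS.
\end{proof}

Inequality~\eqref{chernoff} holds for all work conserving disciplines. Under the assumptions of Proposition~\ref{light}, every symmetric discipline thus has the worst possible decay rate.

\section{Departures seen by a customer}
\label{departures}

\subsection{Number of departures}

As in~\cite{GQ}, let $\alpha$ and $\delta$ be the numbers of arrivals and of departures during the sojourn of the tagged customer, and let $\nu$ be the number of customers it leaves behind. Time reversal exchanges $\alpha$ and $\delta$. By Lemma~\ref{reversal}, the identity $\alpha\stackrel d=\delta$ of~\cite{GQ} therefore holds in every symmetric $M/G/1$ queue.

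\begin{corollary}
If $\Gb$ is regularly varying with index less than $-1$, then for every symmetric discipline
$$
\P(\delta>j)\sim(1+\chi)\,\P\big(S>(1-\rho)j/\lambda\big),\qquad j\to\infty .
$$
\end{corollary}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Except on an event whose probability is exponentially small in $j$, the $(j+1)$-th arrival after the tagged customer occurs between times $(1-\varepsilon)j/\lambda$ and $(1+\varepsilon)j/\lambda$. Up to this error, $\P(\alpha>j)$ lies between $\P(V>(1+\varepsilon)j/\lambda)$ and $\P(V>(1-\varepsilon)j/\lambda)$. We apply Corollary~\ref{regvar} and let $\varepsilon\to0$.
\end{proof}

\subsection{Overtaking}

Let $U$ be the number of customers overtaken by the tagged customer, that is, present both at its arrival and at its departure. Let $O$ be the number of customers who overtake it. A subscript $<$, $\leq$ or $\geq$ restricts a count to the customers whose size stands in that relation to the size of the tagged customer. The Gini index of $G$ is $\mathrm{Gini}(G)=\E|S-S'|/(2m)$, where $S'$ is an independent copy of $S$.

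\begin{proposition}
For every $G$ and every symmetric discipline,
\begin{equation}
\label{gini}
\E U=\frac\rho{1-\rho}\,\mathrm{Gini}(G)+\E U_<+\E U_\leq .
\end{equation}
The last two terms vanish if and only if the discipline is PS. Hence PS is the unique symmetric discipline that minimizes $\E U$.
\end{proposition}

\begin{proof}
The differences $\alpha_<-O_<$ and $\nu_<-U_<$ both count the smaller customers who arrive during the sojourn and remain after it. They are therefore equal.

By Little's law, $\E(V\mid S=x)=x/c$ for $G$-almost every $x$. Optional stopping for the Poisson arrivals then gives $\E\alpha_<=\lambda\E(S;S'<S)/c$. By Lemma~\ref{reversal}, $\E\nu_<$ is the mean number of smaller customers found upon arrival, namely $\lambda\E(S';S'<S)/c$. Hence
$$
\E O_<-\E U_<=\frac\lambda c\,\E(S-S')^+=\frac\rho c\,\mathrm{Gini}(G).
$$
Counting each overtaking from both sides gives $\E U=\E O_<+\E O_\geq$ and $\E O_\geq=\E U_\leq$. Equation~\eqref{gini} follows.

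Under PS, $U_\leq=0$. For any other discipline, let $n$ be the smallest integer for which $\gamma(n,\cdot)$ is not uniform, with extreme values $\gamma_-<\gamma_+$. Take $x>0$ in the support of $G$ and a small $\varepsilon>0$. The following event has positive probability. A busy period starts with $n$ arrivals within time $\varepsilon$, all with sizes within $\varepsilon$ of $x$. The last of them is at least as large as the others and takes a position with rate $\gamma_+$. No further customer arrives before the queue empties.

At the first departure, the last customer has residual $O(\varepsilon)$. A customer with rate $\gamma_-$ then has residual $x(1-\gamma_-/\gamma_+)+O(\varepsilon)$. From that time on, the discipline is PS. For small $\varepsilon$, the last customer thus overtakes a customer who is not larger, and $\E U_\leq>0$.
\end{proof}

\section{Conclusion}
\label{conclusion}

We have shown that the busy period governs the tail of the sojourn time under every symmetric discipline with unit capacity. Under (H), the discipline enters only through the constant $\chi$. For unbounded service times satisfying the Cram\'er condition of Proposition~\ref{light}, it does not affect the decay rate.

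Several questions remain open. The light-tailed result is only logarithmic, and we do not know whether $2T$ can be replaced by $T$ in Proposition~\ref{icx}. The proofs also use the constant capacity of the server. A multi-core processor, whose capacity depends on the number of jobs, will need another description of long busy periods.

\end{document}
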